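\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\CC}{\mathsf{CC}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\pin}{\pi_\mathsf{in}}
\newcommand{\pout}{\pi_\mathsf{out}}
\newcommand{\stirlingii}{\genfrac{\{}{\}}{0pt}{}}

\begin{document}

\title{A Short Proof of the Capacity Formula\\for the Coupon Collector Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Coupon Collector Channel models combinatorial motif-based DNA storage: its input is a set of $k$ out of $n$ motifs, and its output consists of $R$ independent uniform draws from that set. Sokolovskii \textit{et al.} found its capacity by evaluating the mutual information of the uniform input and then proving, separately, that this input is optimal. We give a self-contained proof, valid for all $1\le k<n$ and $R\ge1$, in which one calculation does both jobs. It uses only the two counts that appear in the formula and one classical application of Gibbs' inequality. The same argument expresses the capacity under independent uniform interference as an explicit finite sum.
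\end{abstract}

\section{Introduction}
\label{sec:intro}

Writing data into DNA one nucleotide at a time is expensive. Combinatorial storage schemes instead assemble strands from a library of ready-made fragments, called \textit{motifs}, and represent each symbol by the subset of the library used in one synthesis cycle~\cite{ref:yan,ref:preuss}. A read reveals one random member of that subset, so the reader faces the Coupon Collector's Problem, as Preuss \textit{et al.} point out in~\cite{ref:preuss}.

In~\cite{ref:soko}, Sokolovskii \textit{et al.} formalise this process as the Coupon Collector Channel, and their main theorem gives its capacity in the absence of interference. The proof has two parts. First, the authors evaluate the mutual information of the uniform input. Second, they split the transition matrix into blocks, check that the rows and the columns of each block are permutations of one another, and invoke Gallager's theorem on symmetric channels~\cite[Theorem 4.5.2]{ref:gallager}.

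The closest later work we know of is by Gorle and Weissman~\cite[Section 7.4]{ref:gorle}, who study the channel with a Poisson number of reads and also discuss a fixed number. They obtain the optimality of the uniform input by averaging over permutations of the library and using the concavity of mutual information. They then determine the exact loss of any other input by analysing the set of observed motifs. Both arguments apply to a fixed number of reads.

In this work, we show that no separate optimality argument is needed. Under the uniform input, the probability of a received sequence depends only on how many distinct motifs it contains, and the sender has no influence on that number. The calculation for the uniform input therefore bounds every other input as well. The tool behind this step is not ours: bounding mutual information through a fixed output distribution is the classical dual approach to capacity~\cite{ref:topsoe,ref:kemperman},~\cite[Theorem 4.5.1]{ref:gallager}, and the underlying identity also appears in the treatment of mismatch in~\cite[Section 4.1]{ref:gorle}. Our contribution is the shorter proof that results from applying it directly. We define the channel in Section~\ref{sec:channel}, give the proof in Section~\ref{sse:capacity}, and compare it with the earlier ones in Section~\ref{sse:comparison}. Section~\ref{sse:interference}, which the proof does not depend on, reuses the argument for the channel with uniform interference.

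\section{Coupon Collector Channels}
\label{sec:channel}

Fix integers $1\le k<n$ and $R\ge1$, and a library $\cM$ of $n$ motifs. An input of the channel $\CC(n,k,R)$, called a \textit{symbol}, is a $k$-element subset $\bx$ of $\cM$. The output $\by=(y_1,\ldots,y_R)$ is uniformly distributed over the $k^R$ sequences with entries in $\bx$. We write $\ell(\by)$ for the number of distinct motifs in $\by$, so the output alphabet is $\cY=\{\by\in\cM^R:\ell(\by)\le k\}$. With $X$ and $Y$ denoting the random input and output, the capacity is the maximum of $I(X;Y)=H(Y)-H(Y|X)$ over all distributions of $X$.

\subsection{Capacity of the $\CC(n,k,R)$ Channel}
\label{sse:capacity}

The result to be proved is the following.

\begin{theorem}[{\cite[Theorem 1]{ref:soko}}]
\label{thm:capacity}
For $1\le k<n$ and $R\ge1$, the channel $\CC(n,k,R)$ has capacity
\begin{equation}
\label{eq:capacity}
\log_2\binom{n}{k}
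-k^{-R}\sum_{\ell=1}^{L}\binom{k}{\ell}\stirlingii{R}{\ell}\,\ell!\,
\log_2\binom{n-\ell}{k-\ell}\,,
\end{equation}
where $L=\min\{k,R\}$ and $\stirlingii{R}{\ell}=\frac{1}{\ell!}\sum_{i=0}^{\ell}(-1)^{\ell-i}\binom{\ell}{i}i^R$ is a Stirling number of the second kind.
\end{theorem}

We need one standard inequality, whose proof we include.

\begin{lemma}[Gibbs' inequality]
\label{lem:gibbs}
Let $Y$ have distribution $P$ on a finite set, and let $Q$ be a strictly positive distribution on that set. Then $H(Y)\le-\E{\log_2Q(Y)}$, with equality if $P=Q$.
\end{lemma}

\begin{proof}
Summing over the support of $P$ and using $\ln t\le t-1$ gives $\sum P\ln(Q/P)\le\sum(Q-P)\le0$. The case $P=Q$ is the definition of entropy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
The symbols that can produce $\by\in\cY$ are the completions of its $\ell(\by)$ motifs to a $k$-element set. The output distribution of the uniform input is therefore
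\begin{equation}
\label{eq:Q}
Q(\by)=k^{-R}\binom{n-\ell(\by)}{k-\ell(\by)}\bigg/\binom{n}{k}>0\,.
\end{equation}
Now let $X$ have \textit{any} distribution. Since $H(Y|X)=R\log_2k$, Lemma~\ref{lem:gibbs} gives
\begin{align}
I(X;Y)&\le-\E{\log_2Q(Y)}-R\log_2k\nonumber\\
&=\log_2\binom{n}{k}-\E{\log_2\binom{n-\ell(Y)}{k-\ell(Y)}},
\label{eq:bound}
\end{align}
with equality when $X$ is uniform.

Whichever symbol is sent, exactly $\binom{k}{\ell}\stirlingii{R}{\ell}\ell!$ of its $k^R$ equally likely outputs contain $\ell$ distinct motifs. Indeed, there are $\binom{k}{\ell}$ choices for these motifs, and by inclusion--exclusion $\sum_{i=0}^{\ell}(-1)^{\ell-i}\binom{\ell}{i}i^R$ sequences over the chosen motifs omit none of them. As $1\le\ell(Y)\le L$, the bound~\eqref{eq:bound} equals~\eqref{eq:capacity} for every input distribution, and the uniform input attains it.
\end{proof}

\subsection{Comparison with Earlier Proofs}
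\label{sse:comparison}

The proof counts the symbols that can produce a given sequence, and the outputs of a given symbol that contain $\ell$ distinct motifs. Both counts are visible in~\eqref{eq:capacity}, and both are already made in~\cite{ref:soko} to evaluate the uniform input. The proofs differ in what they need on top of that evaluation.

\begin{enumerate}
\item \textit{Matrix symmetry}~\cite{ref:soko}. One partitions the transition matrix into $L$ blocks and verifies a row condition and a column condition for each. Optimality then comes from an external theorem, which itself rests on the Kuhn--Tucker conditions for capacity.

\item \textit{Permutation averaging}~\cite[Section 7.4.1]{ref:gorle}. One needs three further facts: relabelling the library preserves mutual information, the average of all relabellings of an input distribution is uniform, and mutual information is concave in the input distribution. These identify a maximiser but do not give its value.

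\item \textit{Exact information deficit}~\cite[Theorem 7.5]{ref:gorle}. One shows that the set of observed motifs is a sufficient statistic, conditions on its size, and determines its distribution both with and without knowledge of the input. This route also describes which non-uniform inputs are optimal, which Theorem~\ref{thm:capacity} does not ask for.
\end{enumerate}

The proof in Section~\ref{sse:capacity} takes none of these steps. Its only addition to the evaluation is the sign ``$\le$'' in~\eqref{eq:bound}, justified by $\ln t\le t-1$.

The saving comes from the choice of expansion. In $H(X)-H(X|Y)$, the form used in~\cite{ref:soko}, both terms vary with the input distribution. Counting symbols bounds each of them from above, which says nothing about their difference. In $H(Y)-H(Y|X)$ the second term is constant, so one upper bound suffices.

\subsection{Coupon Collector Channel with Interference}
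\label{sse:interference}

In the channel $\CC(n,k,R,\rho)$ of~\cite{ref:soko}, each read is independently replaced, with probability $\rho$, by a uniform draw from $\cM$. A read thus equals a given motif outside $\bx$ with probability $\pout=\rho/n$, and a given motif inside $\bx$ with probability $\pin=\pout+(1-\rho)/k$. Its entropy given the input is
\begin{equation*}
h=-k\pin\log_2\pin-(n-k)\pout\log_2\pout\,.
\end{equation*}
The authors of~\cite{ref:soko} note that the uniform input remains optimal. They estimate the capacity by simulation, enumerating all $\binom{n}{k}$ symbols for each sample, and ask for a more efficient method. The argument above yields an exact expression that avoids this enumeration.

Call $\bc=(c_1,\ldots,c_n)$ a \textit{profile} if $c_1\ge\cdots\ge c_n\ge0$ are integers with sum $R$. Let $\mu_j$ be the number of its entries equal to $j$, and put
\begin{align*}
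N(\bc)&=\frac{n!}{\prod_{j=0}^{R}\mu_j!}\cdot\frac{R!}{\prod_{m=1}^{n}c_m!}\,,\\
q(\bc)&=\binom{n}{k}^{-1}[z^k]\prod_{m=1}^{n}\left(\pout^{c_m}+z\,\pin^{c_m}\right),
\end{align*}
where $[z^k]$ extracts the coefficient of $z^k$.

\begin{theorem}
\label{thm:interference}
For $1\le k<n$, $R\ge1$ and $0<\rho\le1$, the channel $\CC(n,k,R,\rho)$ has capacity
\begin{equation}
\label{eq:interference}
-\sum_{\bc}N(\bc)\,q(\bc)\log_2q(\bc)-Rh\,,
\end{equation}
where the sum runs over all profiles.
\end{theorem}

\begin{proof}
For $\by\in\cM^R$, let $\bc(\by)$ be the sorted list of the multiplicities of the $n$ motifs in $\by$. The probability of $\by$ given $\bx$ is a product over the motifs, in which a motif of multiplicity $c$ contributes $\pin^c$ if it lies in $\bx$ and $\pout^c$ otherwise. Averaging over $\bx$ shows that the uniform input has output distribution $Q(\by)=q(\bc(\by))>0$. By Lemma~\ref{lem:gibbs}, every input distribution satisfies
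\begin{equation*}
I(X;Y)\le-\E{\log_2q(\bc(Y))}-Rh\,,
\end{equation*}
with equality for the uniform one. Changing the symbol only renames the motifs, so the distribution of $\bc(Y)$, and hence the bound, does not depend on the input. We evaluate it under the uniform input. Assigning the multiplicities to motifs and then ordering the reads shows that $N(\bc)$ sequences have profile $\bc$. This profile therefore has probability $N(\bc)q(\bc)$, which gives~\eqref{eq:interference}.
\end{proof}

Once the powers of $\pin$ and $\pout$ are tabulated, each $q(\bc)$ takes $\mathcal{O}(nk)$ arithmetic operations, by multiplying the $n$ factors modulo $z^{k+1}$. The sum has one term for each partition of $R$ into at most $n$ parts. There are $52$ terms for the parameters $n=8$, $R=11$ considered in~\cite{ref:soko}, although the sum remains long when $n$ and $R$ are both large.

\section{Conclusion}
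\label{sec:conclusion}

We derive the capacity formula of Sokolovskii \textit{et al.}, over its full range of parameters, from two elementary counts and Gibbs' inequality. Because the input cannot affect the number of distinct motifs read, the calculation that evaluates the uniform input also proves it optimal. With the sorted motif multiplicities in place of that number, the same reasoning covers independent uniform interference.

\end{document}
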